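\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hann}{H_{\mathrm{ann}}}

\begin{document}

\title{A Short Proof of Margin Bounds for\\ Spectral Kernels and Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahoney and Narayanan showed that maximum margin classifiers in a Hilbert space
generalize at a dimension-free rate whenever the data have a finite second
moment, and they applied this to power-law features and to Diffusion Maps.
We give a short, self-contained proof of their theorem and of the annealed
entropy bound behind it.
The main step is an induction which bounds the number of large-margin labelings
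of a point set by a product with one factor per point.
For independent points the expectation of this product can be read off, and an
exchangeability argument turns it into a risk bound.
The proof uses no truncation, shattering, covering numbers or concentration
inequalities.
It gives explicit constants and removes the logarithmic factors from the
leading terms.
A separate short count handles Banach spaces.
\end{abstract}

\section{Introduction}

Feature vectors can be short on average even when a few of them are very long.
Margin bounds stated in terms of the radius of the data then say little.
Mahoney and Narayanan~\cite{MN} proved bounds that depend on the mean squared
length instead.
In this paper, we derive their bounds from two elementary lemmas.

\subsection{Overview of the problem}

Suppose that a hyperplane separates $\ell$ independent labeled examples with
margin $\Delta$, and that $\E\|x\|^2\le r^2$.
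Theorem~4 of~\cite{MN} states that, with confidence $1-\delta$, the maximum
margin hyperplane has risk at most
\begin{equation}\label{eq:MN}
\frac{\tilde O(r\sqrt{\ell}/\Delta)+\ln(1/\delta)}{\ell},
\end{equation}
where $\tilde O$ allows factors polylogarithmic in $\ell$, $r$ and $\Delta$.
The two main results of that paper, its Theorems~1 and~2, are special cases.

The proof in~\cite{MN} has several stages.
It bounds the VC dimension of gap-tolerant classifiers in a ball, splits the
sample at a radius $R$, applies Sauer's lemma to the points inside, controls
the number of points outside, and chooses $R$.
This gives the main technical result, Theorem~6 of~\cite{MN}, a bound on the
annealed entropy (Definition~\ref{def:ann} below):
\begin{equation}\label{eq:MNent}
\Hann(\ell)\le\bigl(r\sqrt{\ell}/\Delta+1\bigr)\bigl(1+\ln(\ell+1)\bigr).
\end{equation}
The passage from~\eqref{eq:MNent} to~\eqref{eq:MN} is then sketched, using the
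fat-shattering theory of Shawe-Taylor \emph{et al.}~\cite{SBWA}.

\subsection{Summary of the main results}

We prove~\eqref{eq:MN} in the following form.
It covers all hyperplanes with the given margin, and puts no restriction on
their offset.

\begin{theorem}[Risk; Hilbert Space]\label{thm:risk}
Let $(x,y)$ be a random labeled point of a Hilbert space with
$\E\|x\|^2\le r^2$, and fix $\Delta>0$ and $\delta\in(0,1)$.
With probability more than $1-\delta$ over $\ell$ independent examples, every
classifier with margin at least $\Delta$ on these examples has risk less than
\[
\frac{10\,r\sqrt{\ell}/\Delta+\frac12\ln\ell+4+\ln(1/\delta)}{\ell}.
\]
\end{theorem}

When $r\sqrt\ell/\Delta\ge1$, the terms $\frac12\ln\ell+4$ are absorbed by the
$\tilde O$ in~\eqref{eq:MN}.
In the degenerate range $r\sqrt\ell/\Delta<1$, the bound~\eqref{eq:MN} can be
checked directly; see Appendix~\ref{app}.
The two applications follow by computing $r$.

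\begin{theorem}[Heavy-Tailed Data; Spectral Kernels]\label{thm:apps}
Theorem~\ref{thm:risk} applies to $x=\Phi(v)$ in each of the following cases,
for every number $d$ of features.
\begin{itemize}
\item[(a)] $\Phi(v)=(\phi_1(v),\dots,\phi_d(v))$, where
$|\phi_i(v)|\le Ci^{-\alpha}$ and $\alpha>1$.
Here $r=C\sqrt{\zeta(2\alpha)}$, with $\zeta$ the Riemann zeta function.
\item[(b)] $v$ is a uniformly random vertex of a graph on $d$ vertices, and
$\Phi(v)=(\mu_1^tg_1(v),\dots,\mu_d^tg_d(v))$ is its Diffusion Map at time
$t\ge0$. That is, the $\mu_i$ are the eigenvalues of the random walk and the
$g_i$ are eigenfunctions with $\sum_v g_i(v)^2=1$. Here $r=1$.
\end{itemize}
\end{theorem}

\subsection{Summary of the main technical contribution}

Our main step, Lemma~\ref{lem:count}, is deterministic.
It says that for every $\lambda>0$, the number of labelings of
$x_1,\dots,x_n$ that can be realized with margin $\Delta$ is at most
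\[
2e^{\lambda/\Delta^2}\prod_{i=1}^n\Bigl(1+\frac{3\|x_i\|^2}{2\lambda}\Bigr).
\]
Each factor is affine in one squared norm.
The second moment is thus exactly what is needed to take the expectation, and
long vectors need no separate treatment.
This gives~\eqref{eq:MNent} in one line, without its logarithm
(Theorem~\ref{thm:ent}).

\subsection{From gap-tolerant classifiers to maximum margin classification}

The annealed entropy counts only those labelings that leave the gap empty.
In the usual double-sample argument, points of the second sample may fall in
the gap, and fat-shattering or covering numbers are brought in to handle them.
We use the method of moments instead (see~\cite{Zhiv,HK,Hog}): we draw a few
extra points and consider the event that \emph{all} of them are misclassified.
On that event every point has margin either at least $\Delta$ or at most $0$.
There is again an empty gap, so the same count applies.

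\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:HS} contains the complete proofs of the Hilbert space
results.
Section~\ref{sec:BS}, on which those proofs do not depend, treats Banach
spaces.
Section~\ref{sec:disc} discusses earlier work, and Section~\ref{sec:concl}
concludes.

\section{Background and preliminaries}\label{sec:prelim}

An example is a pair $(x,y)$, with $x$ in a real Hilbert or Banach space and
$y\in\{-1,+1\}$.
A \emph{classifier} is an affine function $f(x)=\ip{w}{x}+b$, where $w$ is a
linear functional with $\|w\|\le1$ and $b\in\mathbb R$.
Its \emph{risk} is $\p[yf(x)\le0]$.
It has \emph{margin at least $\Delta$} on a sample if $y_if(x_i)\ge\Delta$ for
all $i$.
Throughout, $r>0$.
Like~\cite{MN}, we take measurability for granted; in a separable space all
the events below are analytic, and hence measurable.

\begin{definition}[Annealed Entropy]\label{def:ann}
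Let $N_\Delta(x_1,\dots,x_n)$ be the number of $\sigma\in\{-1,+1\}^n$ for which
some classifier satisfies $\sigma_if(x_i)\ge\Delta$ for all $i$.
(This number is $1$ if $n=0$.)
For i.i.d.\ points, put $\Hann(\ell)=\ln\E N_\Delta(x_1,\dots,x_\ell)$.
\end{definition}

In~\cite{MN}, one counts the labelings that some gap-tolerant classifier gets
wrong at every point.
A point in the gap is never counted as wrong, so reversing all signs gives the
labelings counted here.

We need one geometric fact.
A nonempty closed convex set $K$ in a Hilbert space has a shortest vector $w$,
and $\ip{w}{u-w}\ge0$ for $u\in K$. Equivalently,
\begin{equation}\label{eq:pyth}
\|u\|^2\ge\|w\|^2+\|u-w\|^2\qquad\text{for all }u\in K.
\end{equation}

\section{Gap-tolerant classifiers in Hilbert spaces}\label{sec:HS}

We begin with the entropy bound and the counting lemma behind it.
We then prove Theorems~\ref{thm:risk} and~\ref{thm:apps}.

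\subsection{Bound on the annealed entropy}

\begin{theorem}[Annealed Entropy; Upper Bound; Hilbert Space]\label{thm:ent}
If $\E\|x\|^2\le r^2$, then
\[
\Hann(\ell)\le\tfrac52\,r\sqrt\ell/\Delta+\ln2 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count} below and independence,
$\E N_\Delta\le2\exp\bigl(\lambda/\Delta^2+3\ell r^2/(2\lambda)\bigr)$.
Take $\lambda=r\Delta\sqrt\ell$.
\end{proof}

This implies~\eqref{eq:MNent} for $\ell\ge4$, because $1+\ln5>5/2$.
For $\ell\le3$, inequality~\eqref{eq:MNent} follows from
$\Hann(\ell)\le\ell\ln2\le1+\ln(\ell+1)$.

\subsection{Bound on the number of labelings}

\begin{lemma}[Labelings; Upper Bound; Hilbert Space]\label{lem:count}
For all points $x_1,\dots,x_n$ and all $\lambda>0$,
\[
N_\Delta(x_1,\dots,x_n)
\le2e^{\lambda/\Delta^2}\prod_{i=1}^n\Bigl(1+e^{-\lambda/(4\|x_i\|^2)}\Bigr)
\le2e^{\lambda/\Delta^2}\prod_{i=1}^n\Bigl(1+\frac{3\|x_i\|^2}{2\lambda}\Bigr),
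\]
where $e^{-\lambda/0}$ is read as $0$.
\end{lemma}

\begin{proof}
The second inequality holds because $e^{-s}\le1/(es)$ and $4/e<3/2$.
For the first, assume $n\ge1$ and order the points by increasing norm.
For a labeling $\sigma$ of $x_1,\dots,x_m$, let
\[
K_\sigma=\{w:\ \ip{w}{x_i-x_j}\ge2\text{ whenever }\sigma_i=+1,\ \sigma_j=-1\}.
\]
Give $\sigma$ the \emph{weight} $\max_{w\in K_\sigma}e^{-\lambda\|w\|^2}$, or
$0$ if $K_\sigma$ is empty.
If $\ip{w}{\cdot}+b$ realizes $\sigma$ with margin $\Delta$, then
$w/\Delta\in K_\sigma$, so $\sigma$ has weight at least
$e^{-\lambda/\Delta^2}$.
The two labelings of $x_1$ have total weight $2$.
It therefore suffices to show that adding the next point $x=x_{m+1}$
multiplies the total weight by at most $1+e^{-\lambda/(4\|x\|^2)}$.

Fix $\sigma$.
Its two extensions to $x$ only add constraints, so neither weighs more than
$\sigma$.
We may thus assume that $K_\sigma$ is nonempty; let $w$ be its shortest vector.
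We claim that one of the two extensions adds a constraint
$\ip{\cdot}{z}\ge2$ with $\ip{w}{z}\le1$.
Otherwise
\[
\ip{w}{x_i-x}>1\ \text{ whenever }\sigma_i=+1,
\qquad
\ip{w}{x-x_j}>1\ \text{ whenever }\sigma_j=-1 .
\]
Then $w\ne0$, since $m\ge1$.
Adding these inequalities in pairs shows that $w$ satisfies every constraint of
$K_\sigma$ strictly, so $w$ could be shortened, a contradiction.

By our ordering, $\|z\|\le2\|x\|$.
Any $u$ that is feasible for this extension satisfies
$1\le\ip{u-w}{z}\le2\|x\|\,\|u-w\|$, and so by~\eqref{eq:pyth},
\[
\|u\|^2\ge\|w\|^2+\frac1{4\|x\|^2}.
\]
Hence this extension weighs at most $e^{-\lambda/(4\|x\|^2)}$ times as much as
$\sigma$, while the other weighs at most as much as $\sigma$.
Sum over $\sigma$.
\end{proof}

\subsection{Learning with a second moment: proof of Theorem~\ref{thm:risk}}

Given $n$ independent examples, let $X_+$ and $X_-$ be the lists of points
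labeled $+1$ and $-1$, and put
\[
M_n=N_{\Delta/2}(X_+)\,N_{\Delta/2}(X_-).
\]

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Apply Lemma~\ref{lem:count} to each list, with $\lambda=r\Delta\sqrt\ell/2$.
For $n\le2\ell$ this gives
\[
\E M_n\le4e^{8\lambda/\Delta^2}\,
\E\prod_{i=1}^n\Bigl(1+\frac{3\|x_i\|^2}{2\lambda}\Bigr)
\le4\exp\Bigl(\frac{8\lambda}{\Delta^2}+\frac{3\ell r^2}{\lambda}\Bigr)
=4e^{10r\sqrt\ell/\Delta}.
\]
Now use Lemma~\ref{lem:moment} below with $h=10r\sqrt\ell/\Delta+2$.
\end{proof}

\begin{lemma}[From Labelings to Risk]\label{lem:moment}
In any normed space, suppose that $\E M_n\le e^h$ for all $n\le2\ell$.
Then, with probability more than $1-\delta$, every classifier with margin at
least $\Delta$ on $\ell$ independent examples has risk less than
$\bigl(h+\frac12\ln\ell+2+\ln(1/\delta)\bigr)/\ell$.
\end{lemma}

\begin{proof}
Let $k$ be the least integer exceeding $h+\frac12\ln\ell+1+\ln(1/\delta)$.
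Let $\pi$ be the probability that some classifier with margin at least
$\Delta$ on the sample has risk at least $k/\ell$.
We show that $\pi<\delta$.
We may assume $k\le\ell$, since otherwise $\pi=0$.

Draw $k$ more examples, making $n=\ell+k$ in all.
Call $A\subseteq\{1,\dots,n\}$ an \emph{error set} if some classifier $f$
satisfies
\[
y_if(x_i)\le0\ \text{ for }i\in A,\qquad
y_if(x_i)\ge\Delta\ \text{ for }i\notin A .
\]
In that case $f-\Delta/2$ labels $X_+$ with margin $\Delta/2$, and
$f+\Delta/2$ does the same for $X_-$.
These two labelings determine $A$, so there are at most $M_n$ error sets.

A fixed classifier of risk at least $k/\ell$ errs on all $k$ new examples with
probability at least $(k/\ell)^k$.
On the other hand, all $\binom nk$ sets of size $k$ are equally likely to be
error sets. Therefore
\[
\pi\Bigl(\frac k\ell\Bigr)^k
\le\p\bigl[\{\ell+1,\dots,n\}\text{ is an error set}\bigr]
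\le\frac{\E M_n}{\binom nk}\le\frac{e^h\,k!}{\ell^k}.
\]
Since $k!\le e\sqrt k\,(k/e)^k$, we obtain
$\pi\le\sqrt\ell\,e^{h+1-k}<\delta$.
\end{proof}

\subsection{Learning with heavy-tailed data and spectral kernels: proof of Theorem~\ref{thm:apps}}

\begin{proof}
In case (a), $\|\Phi(v)\|^2\le C^2\sum_ii^{-2\alpha}\le C^2\zeta(2\alpha)$.
In case (b), $|\mu_i|\le1$, so
$\E\|\Phi(v)\|^2=\frac1d\sum_{i=1}^d|\mu_i|^{2t}\le1$.%
\footnote{We use the normalization $\sum_vg_i(v)^2=1$ from the proof of
Theorem~2 in~\cite{MN}.
If the $g_i$ have \emph{mean} square $1$ instead, the same computation gives
$r^2=\sum_i|\mu_i|^{2t}$.
No bound free of $d$ can hold in general under that normalization: for $t=0$
and an orthonormal eigenbasis, the vectors $\Phi(v)$ are orthogonal of length
$\sqrt d$, so every labeling of the graph is realized with margin $1$.}
\end{proof}

\section{Gap-tolerant classifiers in Banach spaces}\label{sec:BS}

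Theorems~3 and~7 of~\cite{MN} extend~\eqref{eq:MN} and~\eqref{eq:MNent} to
Banach spaces.
Lemma~\ref{lem:moment} already holds there, so only the count has to be
replaced.
Here we do use shattering, but truncation is again unnecessary.

\subsection{Technical preliminaries}

A Banach space has \emph{type} $p\in(1,2]$ with constant $T$ if
$\E\|\sum_i\epsilon_iv_i\|^p\le T^p\sum_i\|v_i\|^p$ for every finite sequence
$(v_i)$, where the $\epsilon_i$ are independent uniform signs.
Call a set of indices $A$ \emph{shattered} if
$N_\Delta((x_i)_{i\in A})=2^{|A|}$, and let $S_\Delta(x_1,\dots,x_n)$ be the
number of shattered sets.

Pajor's lemma~\cite{Pajor} states that a family $F\subseteq\{-1,+1\}^n$
projects onto the full cube $\{-1,+1\}^A$ for at least $|F|$ sets $A$.
(Split $F$ by its last coordinate and use induction. If $A$ works for both
halves, then $A$ and $A\cup\{n\}$ both work for $F$.)
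Hence $N_\Delta\le S_\Delta$.

\subsection{Bounds on the annealed entropy and the risk}

\begin{theorem}[Annealed Entropy and Risk; Banach Space]\label{thm:BS}
In a Banach space of type $p$ with constant $T$, suppose that
$\E\|x\|^\gamma\le r^\gamma$ for some $\gamma>0$, and let
$\eta=p/(p+\gamma(p-1))$. Then
\[
\Hann(\ell)\le\eta^{-1}\bigl(\ell\,(2Tr/\Delta)^\gamma\bigr)^\eta+\ln(\ell+1).
\]
If $\gamma=p$, then with probability more than $1-\delta$ every classifier with
margin at least $\Delta$ on $\ell$ independent examples has risk less than
\[
\frac{23\,Tr\ell^{1/p}/\Delta+3\ln\ell+5+\ln(1/\delta)}{\ell}.
\]
\end{theorem}

The entropy bound has the same exponents as Theorem~7 of~\cite{MN}, with a
different constant and no logarithm in the leading term.

\begin{proof}
Put $q=1-1/p$, so that $1/\eta=1+\gamma q$.
Suppose that $v_0,\dots,v_k$ are shattered and listed by increasing norm.
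Fix $1\le j\le k$ and let $m=\lceil j/2\rceil$.
Given signs $\epsilon_1,\dots,\epsilon_m$, label $v_{2i-1}$ by $\epsilon_i$ and
$v_{2i-2}$ by $-\epsilon_i$.
A classifier realizing these labels shows that
$2m\Delta\le\|\sum_{i\le m}\epsilon_i(v_{2i-1}-v_{2i-2})\|$.
The type inequality then gives $2m\Delta\le2Tm^{1/p}\|v_j\|$, so
$\|v_j\|\ge\Delta j^q/(2T)$.

Thus, among any $k+1$ shattered points, some $k$ have norms whose product is at
least $(\Delta/(2T))^k(k!)^q$.
By Markov's inequality for the $\gamma$-th power of this product, $k+1$
independent points are shattered with probability at most
$(k+1)(2Tr/\Delta)^{\gamma k}/(k!)^{\gamma q}$.
Put $s=(n(2Tr/\Delta)^\gamma)^\eta$.
Since $(k+1)\binom n{k+1}\le n^{k+1}/k!$ and $1/\eta\ge1$,
\begin{equation}\label{eq:S}
\E S_\Delta(x_1,\dots,x_n)
\le1+n\sum_{k\ge0}\Bigl(\frac{s^k}{k!}\Bigr)^{1/\eta}
\le(n+1)e^{s/\eta}.
\end{equation}
This proves the first claim.

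For the second, Pajor's lemma shows that $M_n$ is at most the number of ordered
pairs of disjoint sets that are both shattered with margin $\Delta/2$.
Disjoint sets are shattered independently, so
$\E M_n\le(\E S_{\Delta/2})^2$.
Now $\eta=1/p$ and $8p\,2^{1/p}\le16\sqrt2<23$.
By~\eqref{eq:S}, Lemma~\ref{lem:moment} therefore applies with
$h=23\,Tr\ell^{1/p}/\Delta+2\ln(3\ell)$.
\end{proof}

\section{Discussion}\label{sec:disc}

We record where the ingredients come from, and compare the proof with other
routes to~\eqref{eq:MN}.

\begin{itemize}
\item
The fact that a violated constraint increases the squared norm of the shortest
feasible vector underlies the mistake bound of Li and Long~\cite{LL} for online
maximum margin algorithms.
Zhang~\cite{Zhang} used mistake bounds to estimate covering numbers of linear
classes on bounded data.
Lemma~\ref{lem:count} builds on these ideas.
What it adds is the weighted sum over all labelings, which produces one factor
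for each point's own norm and allows an unrestricted offset.
We are not aware of an earlier statement of this product bound.

\item
The exchangeability step in Lemma~\ref{lem:moment} is known.
Zhivotovskiy~\cite{Zhiv} uses it for sample compression schemes, and Hanneke
and Kontorovich~\cite{HK} use it for the hard-margin support vector machine.
H{\o}gsgaard~\cite{Hog} uses a small ghost sample of misclassified points for
voting classifiers.
The closest proof to ours is that of~\cite{HK}.
It counts error sets by means of the Karush--Kuhn--Tucker conditions and an
entropy induction, and obtains a sharp bound for the exact homogeneous solution
in terms of the largest training radius.
We do not recover that sharp bound.

\item
The Rademacher argument~\cite{KP,BM} also works with only a second moment.
It combines symmetrization, the contraction principle and the bounded
differences inequality, and has the confidence term
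$\sqrt{\ln(1/\delta)/\ell}$.
Reaching order $\ln(1/\delta)/\ell$ by this route, as~\eqref{eq:MN} requires,
calls for a variance-sensitive concentration inequality such as Talagrand's.

\item
One can also discard the points outside a ball and quote a margin theorem for
bounded data.
The work then lies in the quoted theorem, whose proofs use
fat-shattering~\cite{SBWA}, covering numbers~\cite{Zhang}, PAC-Bayesian
analysis~\cite{McA}, or random projection and rounding~\cite{GKL,LS}.
Our two lemmas prove such a theorem as well.
If $\|x\|\le R$, the first inequality of Lemma~\ref{lem:count} with
$\lambda=4R^2\ln(2\ell)$ allows $h=32(R/\Delta)^2\ln(2\ell)+3$ in
Lemma~\ref{lem:moment}.
This is the hard-margin rate of~\cite{GKL}.

\item
The use of Rademacher type to limit shattering in Section~\ref{sec:BS} follows
Gurvits~\cite{Gurvits} and~\cite{MN}.
We apply it to every initial segment of a shattered set, which again leads to a
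product of independent factors.
\end{itemize}

\section{Conclusion}\label{sec:concl}

The number of large-margin labelings of a point set in a Hilbert space is
bounded by a product over the points.
Independence turns this into the annealed entropy bound of Mahoney and
Narayanan, and exchangeability turns it into their risk bounds for heavy-tailed
data and spectral kernels.

\appendix
\section{Very large margins}\label{app}

This appendix is needed only if~\eqref{eq:MN}, or its Banach space version, is
read literally when the argument of $\tilde O$ is less than $1$.
A sample separated with margin $\Delta$ contains a point of norm at least
$\Delta$ whenever both labels occur, and also whenever the hyperplane passes
through the origin.
This covers all cases in which a maximum margin hyperplane is defined.

\begin{lemma}[Risk; Very Large Margins]
In any normed space, let $\E\|x\|^p\le r^p$ with $1\le p\le2$, and suppose that
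$a=r\ell^{1/p}/\Delta\le1$.
With probability at least $1-\delta$, either all $\ell$ sample points have norm
less than $\Delta$, or every classifier with margin at least $\Delta$ on the
sample has risk at most $(6a+\ln(1/\delta))/\ell$.
\end{lemma}

\begin{proof}
Consider the two cells $\{\|x\|<\Delta/2,\ y=+1\}$ and
$\{\|x\|<\Delta/2,\ y=-1\}$.
The mass outside them is at most $(2r/\Delta)^p\le4a/\ell$.
A classifier with margin at least $\Delta$ is correct on every cell that
contains a sample point.
Put $t=(2a+\ln(1/\delta))/\ell$; we may assume $t<1$.
If the risk exceeds $4a/\ell+t$, then the sample misses a union of cells of
mass more than $t$.
At most two such unions are minimal.
The probability that the sample misses one of them and also contains a point of
norm at least $\Delta$ is at most
\[
2\ell(r/\Delta)^p(1-t)^{\ell-1}\le2ae^{1-\ell t}\le e^{2a-\ell t}=\delta.
\qedhere
\]
\end{proof}

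\end{document}
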